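# The Exact Complexity of Multi-Stage Stochastic Freight Procurement in Transportation-Inventory Systems

Claude

*Autonomous unpublished manuscript*

A shipper that buys freight capacity in advance, and then ships and stores a commodity as supplies and demands are revealed, faces the stochastic freight procurement and transportation-inventory management problem (SFPTMP). This problem is known to be NP-hard, by a reduction that uses many suppliers and no uncertainty. We determine its complexity for every fixed number of suppliers and customers. Numbers are written in binary, the number of stages is part of the input, and the stage-wise independent scenarios are listed stage by stage. Deciding whether the optimal expected cost is at most a given threshold is PSPACE-complete if there are at most two suppliers and at most two customers, and EXPTIME-complete in all other cases. Thus the problem is PSPACE-complete on a single lane, and with one supplier and three customers it has no exact polynomial-time algorithm, unconditionally. The lower bounds hold with at most two scenarios per stage, unit shipping times, and free single-shipment contracts with time-varying capacities and rates. The same classification holds for deciding whether a given bid is rejected in some optimal solution.

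*Key words*: freight procurement, transportation-inventory management, multi-stage stochastic optimization, computational complexity

## 1. Introduction

Shippers usually sign capacity contracts with carriers before they know how much cargo they will have to move. The worth of a contract depends on how it will be used later, together with inventories, backlogs, and shipments at standard rates. Wu et al. (2022) model these decisions jointly as the SFPTMP and solve the model by stochastic dual dynamic programming (SDDP). Their Theorem 1 states that the SFPTMP is NP-hard.

This paper replaces that lower bound by matching upper and lower bounds for every network size.

### 1.1. Background

The known reduction starts from the subset sum problem. It has one period, one scenario, two customers, and one supplier per item, and its difficulty lies entirely in the selection of bids. It therefore says nothing about the effect of uncertainty, and nothing about small networks.

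The networks studied by Wu et al. (2022) are small. Their iron ore application has two suppliers and two customers, and their other test cases have one supplier and eight customers. We show that these two networks lie on opposite sides of a sharp boundary, namely whether some site is incident to three lanes.

### 1.2. Contributions

Our results concern exact optimization, with binary-encoded data and an unrestricted number of stages.

1. We prove that the SFPTMP is EXPTIME-complete, already with one supplier and three customers or with three suppliers and one customer. The proof simulates an exponentially long computation with four stock levels.
2. We prove that the problem is PSPACE-hard on a single lane. In both reductions it is optimal to accept every bid, so the hardness comes from the shipping stages alone.
3. We prove that with at most two suppliers and at most two customers, some optimal solution lies on a grid whose mesh has polynomial encoding length. This places these cases in PSPACE for arbitrary bids and shipping times, and completes the classification.
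4. We obtain the same classification for the decision to reject one given bid.

### 1.3. Outline

Section 2 discusses related work. Section 3 defines the problem and states the main results, and Section 4 gives the formulation that we use. Sections 5 and 6 develop the upper and lower bounds, and Section 7 concludes. All proofs are in Appendix A.

## 2. Literature Review

The closest result is the NP-hardness theorem of Wu et al. (2022). Bertazzi and Maggioni (2018) prove NP-hardness of a multi-stage stochastic fixed charge transportation problem. Halman et al. (2009) show that single-item stochastic inventory control with independent discrete demands is #P-hard, and they give a fully polynomial-time approximation scheme. Halman and Nannicini (2019) rule out such a scheme for a class of dynamic programs with two state variables whose costs are given by oracles. In comparison, our costs are explicit, and our lower bounds come with matching upper bounds. We know of no earlier completeness result of this kind for the SFPTMP.

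Two-stage stochastic linear programming is #P-hard (Dyer and Stougie 2006, Hanasusanto et al. 2016), even with one uniformly distributed random variable (Buchheim 2026). Dyer and Stougie (2006) prove PSPACE-hardness for multi-stage problems in which the distributions depend on earlier decisions. Grüne et al. (2026) prove PSPACE-completeness for multi-stage robust versions of many combinatorial problems. Our hard instances have neither decision-dependent distributions nor relevant discrete choices. They must also be built from a fixed transportation network, with no freedom to choose a constraint matrix. On the positive side, SDDP has iteration bounds that are polynomial in the horizon and the inverse accuracy when the state dimension is fixed (Leclère 2026). Such bounds concern approximation and are compatible with our results.

Chen et al. (2014) use total unimodularity to obtain integral optimal policies for several stochastic inventory models. Bo et al. (2017) show that integrality can fail in stochastic distribution systems. Our PSPACE upper bound follows the approach of Chen et al. (2014), with an extra step for the contract capacities.

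The EXPTIME lower bound borrows three ideas. Halving a long computation at its midpoint is due to Savitch (1970). Storing a computation in the digits of a number is used by Helmbold and Mayr (1987) and Koiran et al. (1994). Characterizing a trajectory by equality in the Fenchel–Young inequality is the principle of Brezis and Ekeland (1976), which we apply in discrete time through the change of variables of Minty (1962). Our task is to realize these ideas with shipments and random supplies and demands.

## 3. Problem Description and Notation

We use the model of Wu et al. (2022). The set $\mathcal I$ of sites consists of $n_S$ suppliers and $n_D$ customers. Each supplier $i$ is joined to each customer $j$ by a lane, on which every shipment takes $o_{i,j}$ periods. Shipments must arrive within the horizon $\{1,\dots,\bar t\}$.

Site $i$ has an inventory limit $\bar q_i$ and an initial inventory $q_i^0\in[0,\bar q_i]$. In period $t$ it has a supply $d_{i,t}\ge0$ or a demand $d_{i,t}\le 0$. Inventory costs $h_i\ge 0$ per unit and period. Supply that is neither stored nor shipped, and demand that is not met, is backlogged at the cost $e_i>h_i$ per unit and period.

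A bid $b\in\mathcal B$ specifies a lane and a set of departure periods. If the shipper accepts the bid, it chooses a capacity $y_b\in[\underline m_b,\overline m_b]$ and pays $F_by_b$. It may then send up to $y_b$ units in each of these periods, at $g_b$ per unit. Any volume can also be sent on lane $(i,j)$ at the standard rate $c_{i,j}$. All prices are nonnegative.

Contracts are chosen first. The horizon is divided into consecutive stages. At the start of a stage, its supplies and demands are drawn from a finite list of *stage scenarios*, independently of the other stages. Shipping decisions may depend on everything drawn so far. The objective is to minimize the expected total cost.

The input consists of these data, as rational numbers in binary, and each stage scenario is listed with its probability. This is the form in which SDDP receives an instance; the scenario tree is not written out. The decision problem asks whether the optimal expected cost is at most a given rational number. Completeness refers to polynomial-time many-one reductions.

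**THEOREM 1.** *Fix $n_S,n_D\ge1$. The SFPTMP is PSPACE-complete if $\max\{n_S,n_D\}\le2$, and EXPTIME-complete if $\max\{n_S,n_D\}\ge3$. It is also EXPTIME-complete when $n_S$ and $n_D$ are part of the input. The lower bounds hold under all of the following restrictions:*

*(i) each stage has one period, and either one stage scenario or two equally likely ones;*

*(ii) $o_{i,j}=1$, $c_{i,j}=3$, $h_i=0$, and $e_i=1$ for all lanes and sites;*

*(iii) each bid has one shipment, $\underline m_b=\overline m_b$, $F_b=0$, and $g_b\in[1,2]$.*

A shipper may care about the contracts rather than the exact cost. This does not make the problem easier.

**THEOREM 2.** *The classification of Theorem 1 also holds for deciding whether a given bid is rejected in some optimal solution. The lower bounds hold under (i) and (ii), with (iii) imposed on all other bids.*

**COROLLARY 1.** *If $\max\{n_S,n_D\}\ge3$, there is an $\varepsilon>0$ such that no deterministic algorithm decides the SFPTMP in time $O(2^{L^\varepsilon})$, where $L$ is the input length. Unless NP = PSPACE, even single-lane instances cannot be converted in polynomial time into mixed-integer linear programs with the same optimal value.*

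## 4. Model Formulation

It is convenient to treat suppliers and customers alike. The *excess* $s_{i,t}$ of a supplier at the end of period $t$ is its inventory plus its backlog minus $\bar q_i$. The excess of a customer is its backlog minus its inventory. Thus $s_{i,0}=q_i^0-\bar q_i$ for a supplier and $s_{i,0}=-q_i^0$ for a customer.

Let $z_{i,t}$ be the total volume that leaves supplier $i$, or reaches customer $i$, in period $t$. The balance equations and inventory limits become

$$s_{i,t}=s_{i,t-1}+|d_{i,t}|-z_{i,t},\qquad s_{i,t}\ge-\bar q_i. \tag{1}$$

Write $s^+=\max\{s,0\}$. Because $e_i>h_i\ge 0$, the cheapest split of an excess $s$ into inventory and backlog costs

$$\Phi_i(s)=\begin{cases}h_i(\bar q_i+s)+(e_i-h_i)s^+&\text{for a supplier},\\ -h_is+(e_i+h_i)s^+&\text{for a customer}.\end{cases} \tag{2}$$

The SFPTMP therefore minimizes $\sum_bF_by_b$ plus the expected sum of the shipping costs and the terms $\Phi_i(s_{i,t})$. The constraints are (1), the contract capacities, and non-anticipativity. Shipping nothing is always feasible. Under restriction (ii), $\Phi_i(s)=s^+$ at every site.

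## 5. Upper Bounds

Once the accepted bids are fixed, the model on the full scenario tree is a linear program of exponential size. This gives membership in EXPTIME. If each site has at most two lanes, then each balance equation involves at most two cumulative shipment volumes, and more can be said.

**PROPOSITION 1.** *Suppose that $\max\{n_S,n_D\}\le2$, and that supplies, demands, initial inventories, inventory limits, and capacity bounds are integers. One can compute in polynomial time an integer $\bar\Delta$ with the following property. For every set of accepted bids, there are a positive integer $\Delta\le\bar\Delta$ and a best solution with these bids in which all capacities and shipped volumes are multiples of $1/\Delta$.*

The bound $\bar\Delta$ has polynomial length although the scenario tree has exponential size. The tree can therefore be searched in polynomial space.

## 6. A Circuit Approach to Lower Bounds

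We show that a cost-to-go function can store many convex functions in separate regions of its domain, and that an added stage can compute a new function from the stored ones. We then use this to simulate computations.

Below, $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is the all-ones vector in $\mathbb R^{\mathcal I}$. For a lane $\ell$, the vector $a_\ell$ has ones at the two ends of $\ell$ and zeros elsewhere.

### 6.1. Stage Operations

Start from the terminal cost $V(s)=\sum_{i\in\mathcal I}s_i^+$ and work backward in time. A *random operation*, with $d,d'\in\mathbb Z^{\mathcal I}$, replaces $V$ by

$$s\mapsto\tfrac12V(s+d)+\tfrac12V(s+d'). \tag{R}$$

A *shipping operation*, with a lane $\ell$, an integer $C\geq 1$, and rational rates $g_1,g_2\in[1,2]$, replaces $V$ by

$$s\mapsto\min_{0\le z_1,z_2\le C}\big\{g_1z_1+g_2z_2+V(s-(z_1+z_2)a_\ell)\big\}. \tag{S}$$

Both operations keep $V$ nondecreasing and 1-Lipschitz in each coordinate.

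**LEMMA 1.** *Given a sequence of stage operations with result $V$ and a vector $s^0\in\mathbb Z^{\mathcal I}$, one can construct in polynomial time an instance that satisfies (i)–(iii) and has optimal cost $V(s^0)$. Given also a lane $\ell$ and a rational $\pi\ge0$, one can construct such an instance with one extra bid, exempt from (iii), whose best cost is $V(s^0)$ if this bid is rejected and $\pi+V(s^0-a_\ell)$ if it is accepted.*

### 6.2. Circuits

Let $E$ be a linear subspace of $\mathbb R^{\mathcal I}$ and let $K$ be a positive integer. A *circuit* on $E$ is a list of functions on $E$. The list begins with the zero function and the functions $s_i^+$, $i\in\mathcal I$. Each further function is obtained from earlier functions $f,f'$ by one of three steps:

- **(C1)** $\alpha f+\alpha'f'+A$, where $\alpha,\alpha'\ge0$ are rational and $A$ is a rational affine function.
- **(C2)** $s\mapsto f(s+d)$, where $d\in E\cap\mathbb Z^{\mathcal I}$ and $\|d\|\le K$.
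- **(C3)** $s\mapsto\min_{\delta\in\mathbb R}\{w|\delta|+f(s+\delta a_\ell)\}$, where $a_\ell\in E$ and $w\ge0$ is rational. We require that, for every $s\in E$, the minimum be attained at some $\delta$ with $|\delta|\le K(1+\|s\|)$.

All functions in a circuit are convex. A circuit is specified by $K$ and its steps, with numbers in binary.

**PROPOSITION 2.** *Given a circuit with last function $f$, one can compute in polynomial time a sequence of stage operations with result $V$, a vector $r\in\mathbb Z^{\mathcal I}$, a rational $\kappa>0$, and a rational affine function $A$ such that*

$$V(r+s)=\kappa f(s)+A(s)\qquad\forall s\in E,\ \|s\|\le1. \tag{3}$$

We say that a circuit *decides* a statement at a lane $\ell$ with $a_\ell\in E$ if its last function satisfies

$$f(a_\ell)=0\le f(0)\ \text{ when the statement is true},\qquad f(a_\ell)>0=f(0)\ \text{ when it is false}. \tag{4}$$

### 6.3. A Single Lane

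Shipments on one lane leave the difference between the excesses at its two ends unchanged. We use this difference to index truth assignments, and the remaining direction to carry a truth value.

**PROPOSITION 3.** *For any lane $\ell$, one can construct in polynomial time, from a closed quantified Boolean formula, a circuit that decides at $\ell$ whether the formula is true.*

### 6.4. Three Lanes at One Site

Three lanes at one site give three variables that can be optimized separately, together with a cost on their sum. This suffices to rescale arguments by doubly exponentially small factors, and to chain exponentially many copies of a function.

**PROPOSITION 4.** *Suppose that some site is incident to three lanes, and let $\ell$ be one of them. For every language in EXPTIME, one can construct in polynomial time, from a word, a circuit that decides at $\ell$ whether the word belongs to the language.*

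## 7. Conclusions

We have classified the exact SFPTMP for all network sizes. It is PSPACE-complete when each site has at most two lanes and EXPTIME-complete otherwise, and this difficulty is present even when bid selection is trivial.

The reductions use many stages, large numbers, and very small cost differences. They do not show that near-optimal solutions are hard to find on a fixed network. We have also not classified the cases with a bounded number of stages or with no bids.

## References

Bertazzi L, Maggioni F (2018) A stochastic multi-stage fixed charge transportation problem: Worst-case analysis of the rolling horizon approach. *European Journal of Operational Research* 267(2):555–569.

Bo Y, Dawande M, Janakiraman G, McCormick ST (2017) On integral policies in deterministic and stochastic distribution systems. *Operations Research* 65(3).

Brezis H, Ekeland I (1976) Un principe variationnel associé à certaines équations paraboliques. *Comptes Rendus de l'Académie des Sciences de Paris* 282:971–974.

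Buchheim C (2026) On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028.

Chen W, Dawande M, Janakiraman G (2014) Integrality in stochastic inventory models. *Production and Operations Management* 23(9):1646–1663.

Dyer M, Stougie L (2006) Computational complexity of stochastic programming problems. *Mathematical Programming* 106(3):423–432.

Grüne C, Johannes B, Orlin JB, Wulf L (2026) Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350.

Halman N, Klabjan D, Mostagir M, Orlin J, Simchi-Levi D (2009) A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Mathematics of Operations Research* 34(3):674–685.

Halman N, Nannicini G (2019) Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM Journal on Optimization* 29(2):1131–1163.

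Hanasusanto GA, Kuhn D, Wiesemann W (2016) A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming* 159:557–569.

Hartmanis J, Stearns RE (1965) On the computational complexity of algorithms. *Transactions of the American Mathematical Society* 117:285–306.

Helmbold D, Mayr E (1987) Fast scheduling algorithms on parallel computers. *Advances in Computing Research* 4:39–68.

Koiran P, Cosnard M, Garzon M (1994) Computability with low-dimensional dynamical systems. *Theoretical Computer Science* 132:113–128.

Leclère V (2026) SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 29(3):341–346.

Savitch WJ (1970) Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2):177–192.

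Schrijver A (1986) *Theory of Linear and Integer Programming*, Wiley, Chichester.

Stockmeyer LJ, Meyer AR (1973) Word problems requiring exponential time. *Proceedings of the Fifth ACM Symposium on Theory of Computing*, 1–9.

Wu L, Adulyasak Y, Cordeau JF (2022) Optimizing freight procurement for transportation-inventory systems under supply and demand uncertainty. Les Cahiers du GERAD G-2022-19. We follow the manuscript version titled *Scalable multi-stage stochastic optimization for freight procurement in transportation-inventory systems*.

## Appendix A: Mathematical Proofs

Section A.1 derives the main results from Lemma 1 and Propositions 1–4, whose proofs do not depend on it. Symbols introduced within a proof are local to that proof.

### A.1. Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* For membership in EXPTIME, enumerate the sets of accepted bids. For each set, solve the linear program on the full scenario tree. Its size is at most $2^{\mathrm{poly}(L)}$, and linear programs are solvable in time polynomial in their size (Schrijver 1986).

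Now let $\max\{n_S,n_D\}\le2$, and scale all quantities to integers. Enumerate the sets of accepted bids, the integers $\Delta\le\bar\Delta$, and the admissible capacity vectors whose entries are multiples of $1/\Delta$. For each choice, find the best policy whose volumes are multiples of $1/\Delta$ by depth-first recursion over the periods. The recursion averages over stage scenarios and minimizes over shipments.

Only the current path and one running value per level are stored. Volumes are bounded by the total available supply. All values have a common denominator of polynomial length, namely the product of $\Delta$ and the denominators of the costs and probabilities. The procedure thus uses polynomial space, and it finds the optimum by Proposition 1.

For the lower bounds, recall that the truth of quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer 1973). Proposition 3 applies to every network, and Proposition 4 applies whenever $\max\{n_S,n_D\}\ge3$. In either case we obtain a circuit that satisfies (4). Apply Proposition 2, and then Lemma 1 with $s^0=r+a_\ell$. By (3), the resulting instance has optimal cost $\kappa f(a_\ell)+A(a_\ell)$. This is at most $A(a_\ell)$ exactly when the statement is true. □

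*Proof of Theorem 2.* Both algorithms above find the best cost for every set of accepted bids, which gives the upper bounds.

For the lower bounds, keep the same reduction and put $\pi=A(a_\ell)-A(0)$. Since $V$ is nondecreasing, (3) gives $\pi\ge\kappa(f(0)-f(a_\ell))$. If $\pi<0$, the statement is false by (4), and we output a fixed no-instance.

Otherwise we use the second part of Lemma 1. Rejecting the extra bid costs $\kappa f(a_\ell)+A(a_\ell)$, and accepting it costs $\kappa f(0)+A(a_\ell)$. By (4), rejection is optimal exactly when the statement is true. □

*Proof of Corollary 1.* By the time hierarchy theorem (Hartmanis and Stearns 1965), some language in EXPTIME cannot be decided in time $O(2^n)$. Theorem 1 reduces it to instances of length $O(n^k)$ for some $k$, so $\varepsilon=1/(2k)$ has the first property. The second assertion holds because the threshold problem for mixed-integer linear programs is in NP (Schrijver 1986). □

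### A.2. Proof of Proposition 1

Fix the accepted bids. Number the suppliers from 1, and likewise the customers. For each lane $(i,j)$, period $t$, and history of stage scenarios known in period $t$, let $Z_{i,j,t}$ be the volume dispatched on that lane up to period $t$. We suppress the history in the notation and put $Z_{i,j,t}=0$ for $t\le0$. Let $W_{i,j,t}=(-1)^{i+j}Z_{i,j,t}$.

By (1), the excess of supplier $i$ is an integer minus $\sum_jZ_{i,j,t}$. The excess of customer $j$ is an integer minus $\sum_iZ_{i,j,t-o_{i,j}}$. The volume dispatched on a lane in one period is $Q=Z_{i,j,t}-Z_{i,j,t-1}$. Each of these expressions contains at most one $W$-variable with coefficient $1$, at most one with coefficient $-1$, and no others.

We require $Q\ge0$, and $Q=0$ if the shipment would arrive after the horizon. It is optimal to fill the available shipments in order of their rates. Let $b_1,\dots,b_k$ be the accepted bids that depart on this lane in this period and are cheaper than the standard rate. Order them so that their rates satisfy $\gamma_1\le\dots\le\gamma_k$, and put $\gamma_{k+1}=c_{i,j}$. Dispatching $Q$ then costs

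$$\gamma_1Q+\sum_{l=1}^k(\gamma_{l+1}-\gamma_l)\,(Q-y_{b_1}-\dots-y_{b_l})^+. \tag{A.1}$$

We therefore minimize a piecewise linear function of $(W,y)$ over a nonempty polytope. Consider the hyperplanes that define the constraints and the breakpoints in (2) and (A.1). Multiplying the number of scenarios by a polynomial in the input length gives a bound $N$ on their number, and $\log N$ is polynomial. They divide the feasible set into polytopes on which the objective is affine. Hence some optimal point is the unique solution of a square system formed from these hyperplanes. Let $M$ be its matrix.

The right-hand side of the system is integral, and the entries of $M$ lie in $\{0,\pm1\}$. The $W$-columns have at most one $1$ and at most one $-1$ in each row, so they form a totally unimodular matrix (Schrijver 1986).

Expand $\det M$ successively along the at most $|\mathcal B|$ columns of $y$. This gives at most $N^{|\mathcal B|}$ terms, each in $\{0,\pm1\}$. Thus $\Delta=|\det M|\le\bar\Delta:=N^{|\mathcal B|}$. By Cramer's rule, $W$ and $y$ consist of multiples of $1/\Delta$. So do the individual shipments obtained by filling in order of rates. □

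### A.3. Proof of Lemma 1

Suppose that there are $p$ operations. Assign them to periods $1,\dots,p$, with the last operation in period 1. Add a period $p+1$, and make each period a stage. Choose the parameters listed in (ii).

Let $\Theta$ be the sum of $1+\|s^0\|$, of $\max\{\|d\|,\|d'\|\}$ over the random operations, and of $2C$ over the shipping operations. Set

$$\bar q_i=(p+2)\Theta,\qquad s_{i,0}=s_i^0-(p+1)\Theta.$$

As $s_{i,0}\in[-\bar q_i,0]$, this defines admissible initial inventories.

In the period of a random operation, the vector $(|d_{i,t}|)_{i\in\mathcal I}$ equals $\Theta\mathbf1+d$ or $\Theta\mathbf1+d'$, each with probability $1/2$. Both vectors are nonnegative. In every other period, including $p+1$, it equals $\Theta\mathbf1$. In the period of a shipping operation, offer two single-shipment bids on its lane, with capacity $C$, $F_b=0$, and rates $g_1$ and $g_2$.

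Under any policy, $s_{i,t}\le\Theta-(p+1-t)\Theta\le0$ for $t\le p$. Hence backlog costs arise only in period $p+1$. Cancelling a standard shipment preserves feasibility, saves 3 per unit, and adds at most 2 per unit to these costs. We may therefore use contracted shipments only. Then $s_{i,t}\ge-\bar q_i$ holds automatically, and we may accept all bids, since they are free.

The final excess vector is $s^0$, plus the realized vectors $d$ or $d'$, minus $za_\ell$ for each volume $z$ shipped on a lane $\ell$. The stages are independent, so backward induction gives the optimal cost $V(s^0)$.

For the second assertion, insert a deterministic first period, count it in $p$, and increase $\Theta$ by one. In this period offer one bid on $\ell$ with capacity 1, $F_b=\pi$, and $g_b=0$. If the bid is accepted, it is optimal to use it fully, because $V$ is nondecreasing. □

### A.4. Proof of Proposition 2

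**Normalization.** Let $Q$ be a common denominator of the multipliers $\alpha,\alpha'$ in the circuit. Multiply the function produced by step $k$ by $Q^k$. Each step then needs only nonnegative integer multiples of earlier functions, and these can be formed by doubling and adding. In (C3), $w$ is rescaled and the minimizers do not change.

At polynomial cost, and up to a known positive factor in the last function, we may thus assume that each step (C1) is either $f+f'$ or $f+A$. Let $n$ be the resulting number of steps, and put

$$\rho_k=(3K)^{n-k},\qquad R_k=2\cdot9^k\rho_0.$$

**Invariant.** After $k$ steps we have a function $V_k$ produced by stage operations, and known numbers $v_k$ and $\kappa_k>0$, with two properties.

(a) $V_k(s)=0$ if $s\le-R_k\mathbf1$, and $V_k(s)=\mathbf1^\top s+v_k$ if $s\ge R_k\mathbf1$.

(b) Each function $f$ listed so far has a known integer *address* $r_f$ with $\|r_f\|+\rho_k\le R_k$, and a known affine function $A_f$, such that

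$$V_k(r_f+s)=\kappa_kf(s)+A_f(s)\qquad\forall s\in E,\ \|s\|\le\rho_k.$$

For $k=0$, take $V_0(s)=\sum_is_i^+$, $v_0=0$, and $\kappa_0=1$. The zero function has address $-\rho_0\mathbf1$. The address of $s_i^+$ is the same vector with coordinate $i$ replaced by zero.

For step $k$, abbreviate $V=V_{k-1}$, $R=R_{k-1}$, and $\kappa=\kappa_{k-1}$.

**Affine terms and translations.** Keep $V_k=V$. The function $f+A$ has address $r_f$ and affine part $A_f-\kappa A$. The function $f(\cdot+d)$ has address $r_f+d$ and affine part $A_f(\cdot+d)$. The latter is valid because $\rho_k+K\le\rho_{k-1}$.

**Sums.** To form $f+f'$, let $d=r_f-3R\mathbf1$ and $d'=r_{f'}-3R\mathbf1$. All their coordinates lie in $[-4R,-2R]$. Two random operations give

$$V_k(s)=\tfrac14\big[V(s)+V(s+d)+V(s+d')+V(s+d+d')\big].$$

If $\|s\|\le R$, the last three terms vanish by (a). Hence all old addresses remain valid, with $\kappa_k=\kappa/4$ and their affine parts divided by 4.

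Now evaluate $V_k$ at $3R\mathbf1+s$, where $s\in E$ and $\|s\|\le\rho_k$. By (a), the first term is a known affine function and the fourth is zero. The middle terms are $V(r_f+s)$ and $V(r_{f'}+s)$. Thus $3R\mathbf1$ is an address of $f+f'$. Property (a) holds with $R_k=9R$ and $v_k=v_{k-1}+\mathbf1^\top(d+d')/2$.

**Minimization.** Consider step (C3) with data $f$, $w$, and $a=a_\ell$, and call its result $\hat f$. First apply a random operation to obtain

$$U(s)=\tfrac12V(s)+\tfrac12V(s-3R\mathbf1).$$

Put $\kappa_k=\kappa/2$ and $r'=r_f+3R\mathbf1$. For $s\in E$ with $\|s\|\le\rho_{k-1}$, properties (a) and (b) give

$$U(r'+s)=\kappa_kf(s)+A'(s), \tag{A.2}$$

where $A'$ is a known affine function. On this region the slope of $U$ in direction $a$ lies in $[1,2]$. Indeed, the first term of $U$ contributes exactly 1, and the second contributes between 0 and 1.

Define

$$C=2K\rho_k,\qquad\lambda=A'(a)-A'(0),\qquad g_1=\lambda+\kappa_kw,\qquad g_2=\lambda-\kappa_kw.$$

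Ignoring for now the requirement $g_1,g_2\in[1,2]$, apply (S) to $U$ at the point $r'+Ca+s$, where $s\in E$ and $\|s\|\le\rho_k$. Put $\delta=C-z_1-z_2\in[-C,C]$. Since $C+\rho_k\le\rho_{k-1}$, equation (A.2) applies, and the objective in (S) equals

$$\lambda C+\kappa_kw(z_1-z_2)+\kappa_kf(s+\delta a)+A'(s).$$

For fixed $\delta$, the least value of $z_1-z_2$ is $|\delta|-C$. Also $C\ge K(1+\|s\|)$, so $[-C,C]$ contains a minimizer of (C3). The minimum in (S) is therefore

$$\kappa_k\hat f(s)+A'(s)+g_2C.$$

Now replace each $g_i$ by the nearest point $\hat g_i$ of $[1,2]$, and let $V_k$ be the result of this admissible shipping operation. We use the slope bounds above. If $g_i>2$, then $z_i=0$ is optimal both before and after the replacement. If $g_i<1$, then $z_i=C$ is optimal both before and after. The minimum thus changes by the known constant $C\sum_i(1-g_i)^+$. Hence $r'+Ca$ is an address of $\hat f$, and $\|r'+Ca\|+\rho_k\le4R$.

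If $\|s\|\le R$ and $z\ge0$, then $U(s-za)=V(s-za)/2$. This decreases in $z$ at a rate of at most 1, while both shipping rates are at least 1. So shipping nothing is optimal, $V_k(s)=V(s)/2$, and all old addresses remain valid.

Finally, $V_k(s)=0$ for $s\le-9R\mathbf1$. For $s\ge9R\mathbf1$, all points reached in (S) lie in the region where $U$ is affine with gradient $\mathbf 1$, because $C\le R$. Shipping at full capacity is then optimal. This gives (a) with

$$v_k=v_{k-1}-\tfrac32R|\mathcal I|+(\hat g_1+\hat g_2-4)C.$$

**Encoding length.** Each step uses at most two operations. Addresses, shifts, and capacities are integers bounded by $R_n$. The other recorded numbers have the common denominator $4^nQ'$, where $Q'$ is a common denominator of the data of the normalized circuit.

In one step, their largest absolute value grows at most by a factor polynomial in $R_n$, $|\mathcal I|$, and the absolute values of those data. All numbers therefore have polynomial length. Since $\rho_n=1$, property (b) yields (3). □

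### A.5. Proof of Proposition 3

Let $E$ consist of the vectors supported on the two ends of $\ell$, and write these two coordinates as $(x+\tau,\,x-\tau)$. Moving along $a_\ell$ changes only $x$. Integer translations of $(\tau,x)$ are allowed in (C2). Since $|s_i|=2s_i^+-s_i$, the circuit can form

$$\max\{|\tau|,|x|\}=\tfrac12\big(|x+\tau|+|x-\tau|\big).$$

Suppose that the formula is in prenex form with $n\ge1$ variables, and take $K=2^n$. Let $S_j=\{0,\dots,2^j-1\}$. We identify assignments with the binary digits $\tau_0,\dots,\tau_{n-1}$ of $\tau\in S_n$, where $\tau_{n-1}$ belongs to the innermost quantifier.

A function $f$ *encodes* $Y:S_j\to\{0,1\}$ if the following hold:

(a) for every real $\tau$, the convex function $f(\tau,\cdot)$ has a minimizer in $[0,1]$;

(b) $f(\tau,x)=|x-Y(\tau)|+P(\tau)$ for $\tau\in S_j$ and $x\in[0,1]$, where $P$ is a known polynomial of degree at most two.

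Property (a) is preserved by sums, translations of $\tau$, and steps (C3). It also implies that the minimum in (C3) is attained with $x+\delta$ between $x$ and a point of $[0,1]$. Thus $|\delta|\le1+|x|$, as (C3) requires. If $x\in[0,1]$, we may take $x+\delta\in[0,1]$.

**Literals and constants.** Such a function has the form $Y(\tau)=Y(0)+\sum_j\epsilon_j\tau_j$ with $\epsilon_j\in\{0,\pm1\}$. Define

$$f_0(\tau,x)=\max\{|\tau|,|x-Y(0)|\},\qquad f_{j+1}(\tau,x)=f_j(\tau,x)+f_j(\tau-2^j,x-\epsilon_j).$$

Then

$$f_n(\tau,x)=\sum_{\tau'\in S_n}\max\{|\tau-\tau'|,|x-Y(\tau')|\}.$$

Each term satisfies (a). For $\tau\in S_n$ and $x\in[0,1]$, each term with $\tau'\ne\tau$ equals $|\tau-\tau'|$. Hence $f_n$ encodes $Y$, with

$$P(\tau)=\tfrac12\tau(\tau+1)+\tfrac12(2^n-1-\tau)(2^n-\tau).$$

**Connectives.** Suppose that $Y$, $Y'$, and their negations are encoded, and let $c\in\{0,1\}$. The majority $M$ of $Y,Y',c$ is $Y\wedge Y'$ if $c=0$ and $Y\vee Y'$ if $c=1$.

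Let $H$ be the sum of the encodings of $Y$, $Y'$, and $c$, and let $P$ be the sum of their polynomials. Let $\chi(\tau)$ be 0 if $Y(\tau)=Y'(\tau)=c$, and 1 otherwise. For $\tau\in S_j$ and $x\in[0,1]$, the function $H-P$ equals $3|x-M|$ if $\chi=0$, and $|x-M|+1$ if $\chi=1$. Consequently,

$$\min_\delta\{|\delta|+H(\tau,x+\delta)\}=|x-M|+\chi+P, \tag{A.3}$$

$$\min_\delta H(\tau,x+\delta)=\chi+P. \tag{A.4}$$

The term $\chi$ is not known, but we can cancel it. Add to (A.3) the functions (A.4) for the pairs $(\neg Y,Y')$, $(Y,\neg Y')$, and $(\neg Y,\neg Y')$, with the same $c$. For each $\tau$, exactly one of the four pairs equals $(c,c)$. So the four terms $\chi$ sum to 3, and the result encodes $M$. By De Morgan's laws, the same construction encodes $\neg M$.

**Quantifiers.** We can now encode the quantifier-free part of the formula and its negation on $S_n$. From an encoding of $Y$ on $S_{j+1}$, a translation gives an encoding of $\tau\mapsto Y(\tau+2^j)$ on $S_j$. One conjunction or disjunction then eliminates the quantifier on $\tau_j$, and we do the same for the negation.

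After $n$ eliminations we have an encoding $f$, on $S_0=\{0\}$, of the truth value $Y$ of the formula. The number of steps is polynomial. The polynomials $P$ are only added, translated by integers, and increased by constants, so their coefficients have polynomial length. The function $f-P(0)$ equals $1-Y$ at $a_\ell$ and $Y$ at the origin. This is (4). □

### A.6. Proof of Proposition 4

Let $E$ be spanned by the vectors of the three lanes. Use as coordinates the excesses $x,y,z$ at their three outer ends, so that $a_\ell$ is the point $(1,0,0)$. The excess at the common site is $x+y+z$. Step (C3) with $w=0$ minimizes over any one coordinate. By performing every step for all six permutations of $(x,y,z)$, we may rename variables freely.

Steps 1 and 2 express a computation as a convex minimization problem with exponentially many variables. Steps 3 and 4 build a short circuit for its value.

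**Step 1: The computation as a sequence of numbers.** Take a deterministic one-tape machine that decides the language in exponential time. Represent its configurations as words over $\{0,\dots,G-1\}$, where $G\geq 2$ and 0 is a blank cell without the head. Each symbol of the next configuration is a function of three adjacent symbols, and three zeros produce zero.

We may assume that on acceptance the machine erases its tape and the head symbol then disappears, leaving the zero word. On rejection the head stays forever. The input starts in cell 1, and the head never moves to the left of that cell.

Choose a power of two $N\ge4$, with $\log N$ polynomial in the input length, such that the computation ends within $N$ steps and cells $0$ and $N-1$ always contain 0. Put $T=N^2$.

Let $\sigma_{kN+i}$, $0\le i<N$, be the symbol in cell $i$ after $k$ steps, and let $\sigma_{-1}=0$. Define

$$D_t=\sigma_{t-1}+G\sigma_t+G^2\sigma_{t+1}\in\{0,\dots,G^3-1\}.$$

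Since the boundary cells are blank, there is a fixed rule $r$ with $r(0)=0$ and $\sigma_{t+N}=r(D_t)$ for all $t\ge0$. Put $r(D)=0$ for $D\ge G^3$, and set

$$B=2G^3,\qquad\beta=1/B,\qquad\gamma=G^2B+G+\beta,\qquad b(D)=D-\gamma\,r(D)\beta^N.$$

As $\gamma G\le B^2$ and $N\geq4$, we have $D-\beta<b(D)\le D$. Also $b(0)=0$ and $b(B-1)=B-1$.

Let $D_k^{(t)}$ be the value of $D_k$ when all symbols with index at least $t+N$ are replaced by zero. Note that $D_t^{(t)}=D_t$. Define

$$X_t=\sum_{k\ge t}D_k^{(t)}\beta^k.$$

Passing from $t$ to $t+1$ removes the term $D_t\beta^t$. It also adds $G^2\sigma_{t+N}$, $G\sigma_{t+N}$, and $\sigma_{t+N}$ to the digits in positions $t+N-1$, $t+N$, and $t+N+1$. Therefore

$$X_t-X_{t+1}=\beta^tb(D_t). \tag{A.5}$$

All digits are at most $G^3-1<(B-1)/2$, so

$$\beta^tD_t\le X_t<\beta^t(D_t+\tfrac12),\qquad0\le X_{t+1}<\tfrac12\beta^t. \tag{A.6}$$

In particular, every $X_t$ lies in $[0,B/2]$. The number $X_0$ depends only on the initial configuration, has polynomial length, and can be computed in polynomial time. Moreover, $X_T=0$ exactly when the configuration after $N$ steps is the zero word, that is, when the machine accepts.

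**Step 2: A convex function that enforces the sequence.** List the pairs $(\beta^tD,\ \beta^tb(D))$, for $0\le t<T$ and $1\le D\le B-1$, in increasing order of their first entries. Call them $(\theta_k,b_k)$, $k=1,\dots,M$. Put $\theta_0=b_0=0$ and $\theta_{M+1}=B$. Define

$$c(1)=b(1)-(1-\beta),\qquad c(D)=b(D)-b(D-1)\quad(2\le D\le B-1).$$

All $c(D)$ are positive. If index $k$ corresponds to $(t,D)$, then

$$\theta_{k+1}-\theta_k=\beta^t,\qquad b_k-b_{k-1}=\beta^tc(D). \tag{A.7}$$

The only exception is the second formula for $k=1$, where $b_1-b_0=\beta^{T-1}(c(1)+1-\beta)$. In particular, the $b_k$ are increasing. Also $\theta_1=\beta^{T-1}$. Let

$$\psi(w)=\sum_{k=1}^M(b_k-b_{k-1})(w-\theta_k)^+,\qquad\varphi(u)=\sum_{k=0}^M(\theta_{k+1}-\theta_k)(u-b_k)^+.$$

We have $\psi(0)=0$, and $\psi$ has slope $b_k$ on $[\theta_k,\theta_{k+1}]$. It follows that

$$\varphi(u)=\max_{0\le w\le B}\{uw-\psi(w)\}. \tag{A.8}$$

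For $u=b_k$, every $w\in[\theta_k,\theta_{k+1}]$ attains this maximum. Define

$$J_0(x,y)=\varphi(x-y)+\psi(x+y),\qquad\Gamma(x,y)=J_0(x,y)-x^2+y^2.$$

On the square $[0,B/2]^2$, the function $\Gamma$ has three properties.

(a) *$\Gamma\ge0$.* This is (A.8) with $u=x-y$ and $w=x+y$, since $uw=x^2-y^2$.

(b) *For each $x$, at most one $y$ satisfies $\Gamma(x,y)=0$.* Suppose that $y$ and $y'$ both do, with corresponding pairs $(u,w)$ and $(u',w')$. Then $w$ attains (A.8) for $u$, and $w'$ attains it for $u'$. Adding the two optimality inequalities gives $(u-u')(w-w')\ge0$. The left side equals $-(y-y')^2$, so $y=y'$.

(c) *$\Gamma(X_t,X_{t+1})=0$ whenever $t<T$ and $D_t\ne0$. Also $\Gamma(X_T,X_T)=\Gamma(0,0)=0$.* For the first claim, let $k$ correspond to $(t,D_t)$. Then $u=b_k$ by (A.5), and $w\in[\theta_k,\theta_{k+1}]$ by (A.6) and (A.7). For the other two, $u=b_0$ and $0\le w\le2X_T<\theta_1$ by (A.6).

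Call $x_0,\dots,x_T\in[0,B/2]$ *tight* if $\Gamma(x_t,x_{t+1})=0$ for all $t<T$. If $D_t=0$, then $X_{t+1}=X_t$. Delete these repetitions from $X_0,\dots,X_T$ and pad the result with copies of $X_T$. By (c), this is a tight sequence from $X_0$ to $X_T$. By (b), it is the only tight sequence that starts at $X_0$.

Now define

$$J_{j+1}(x,y)=\min_{0\le z\le B/2}\{J_j(x,z)+J_j(z,y)\}, \tag{A.9}$$

and, with $m=\log_2T$,

$$f(x)=\min_{0\le y\le B/2}\{J_m(X_0x,y)+By\}-X_0^2x. \tag{A.10}$$

The function $J_m$ is the minimum of a chain of $T$ copies of $J_0$. Substituting $J_0(x,y)=\Gamma(x,y)+x^2-y^2$ makes the squares telescope. For $x\in\{0,1\}$ and $x_0=X_0x$, we obtain

$$f(x)=\min_{x_1,\dots,x_T\in[0,B/2]}\Big\{\sum_{t<T}\Gamma(x_t,x_{t+1})+x_T(B-x_T)\Big\}.$$

All terms are nonnegative and the minimum is attained. It is zero exactly when some tight sequence leads from $x_0$ to 0. Hence $f(0)=0$. Likewise $f(1)\ge0$, with equality exactly when $X_T=0$. So $f$ satisfies (4), and it remains to build $f$ by a circuit of polynomial size.

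**Step 3: Substitution and scaling.** Suppose that $p(x,y)$ has been built and is $\Lambda$-Lipschitz in $y$, where $\Lambda$ is a known integer. Suppose that $|z-l(x,y)|$ has also been built, where $l$ is affine. Then

$$p(x,l(x,y))=\min_z\{p(x,z)+\Lambda|z-l(x,y)|\}, \tag{A.11}$$

and the minimum is attained at $z=l(x,y)$. Thus we may substitute $l$ for a variable.

The functions $|z|$, $|z-1|$, and $|x+y+z|$ come from the initial functions by (C1) and (C2). We also have

$$|x+y|=\min_z\{|x+y+z|+|z|\},$$

with minimizer $z=0$. So we may substitute $1$, $-y$, or $-x-y$ for $y$. Composing the last two substitutions in the two possible orders gives $y+x$ and $y-x$.

Call a number $\lambda$ *available* if $|y-\lambda x|$ has been built. By (A.11), we may then multiply any argument of a function of two variables by $\lambda$. Zero is available. If $\lambda$ and $\mu$ are available, a constant number of steps makes $\lambda+1$, $-\lambda$, and $\lambda\mu$ available. If a positive integer $q$ is available, so is $1/q$, because $|y-x/q|=|x-qy|/q$. This has three consequences.

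- Every rational number of polynomial length becomes available in polynomially many steps, by binary expansion.
- The number $\beta^{2^j}$ becomes available after $j$ squarings.
- If $\lambda$ is available and $\alpha\ne0$ and $\alpha'$ are rationals of polynomial length, then $\alpha+\alpha'\lambda=\alpha(1+\alpha'\lambda/\alpha)$ becomes available in polynomially many steps.

In particular, $X_0$, $\beta^N$, $\beta^{T-1}=B\beta^T$, and all $b(D)$ and $c(D)$ are available after polynomially many steps. The very small numbers among these are never written in binary.

**Step 4: Building $f$.** Start from $H_0(x,y)=(x-y)^+=\frac12(|y-x|+x-y)$ and put

$$H_{j+1}(x,y)=H_j(x,y)+H_j\big(\beta^{2^j}x,\ \beta^{2^{j+1}}y\big).$$

By induction,

$$H_m(x,y)=\sum_{t<T}(\beta^tx-\beta^{2t}y)^+.$$

By (A.7) and the exception noted after it,

$$\varphi(u)=(\beta^{T-1}u)^++\sum_{D=1}^{B-1}H_m(u,b(D)),$$

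$$\psi(w)=(1-\beta)\,H_0(\beta^{T-1}w,\ \beta^{2T-2})+\sum_{D=1}^{B-1}H_m\big(c(D)w,\ c(D)D\big).$$

The number $B$ depends only on the machine. Each term is obtained by scaling arguments by available numbers and then substituting 1 for the second variable where there is one. So $\varphi$ and $\psi$ can be built. Substituting $x-y$ and $x+y$ gives $J_0$.

Both $\varphi$ and $\psi$ are $B$-Lipschitz. By induction, every $J_j$ is $2B$-Lipschitz in each argument. The range of $z$ in (A.9) can therefore be enforced exactly by adding the penalty

$$4B\big((-z)^++(z-B/2)^+\big)$$

and minimizing over all real $z$. The same penalty works for $y$ in (A.10). Hence (A.9) and (A.10) are circuit steps, with minimizers in $[0,B/2]$.

The construction has polynomially many steps. Every available number that we use is at most exponential in absolute value. The Lipschitz bounds needed in (A.11) are therefore also at most exponential: the bound is $\max\{1,|\lambda|\}$ for $|y-\lambda x|$ and $2^j$ for $H_j$, and each later term undergoes only a constant number of substitutions.

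Finally, each minimization has a minimizer that is zero, lies in $[0,B/2]$, or equals $l(x,y)$ for an affine $l$ with at most exponentially large coefficients. A single integer $K$ of polynomial length thus meets the requirements of (C2) and (C3) throughout. □
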